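# On curvilinear interpolation variants of Newton's method at flat zeros of known or unknown degree

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear systems; Newton's method; Quadrature formulas; Convergence order; Adaptive methods

**Abstract.** Variants of Newton's method that use one value of $F$ and $m$ Jacobian matrices per iteration are obtained by applying a quadrature rule along a polynomial curve. Let $F$ be of class $C^{d+2m-1}$ near a nonsingular zero at which its derivatives of orders $2,\dots,d$ vanish. When $d$ is known, order $d+2m-1$ is proved. Thus $d+1$ Jacobians, for which the known order was $2d+1$, give order $3d+1$. When $d$ is unknown, a single method reaches order at least $d+m$ for every $d$, up to a logarithmic factor. In dimension $n\ge2$, and for error constants that are uniform over bounded families of problems, matching upper bounds are proved. No deterministic method without memory that uses these evaluations exceeds order $d+2m-1$, and none exceeds $d+m$ for $m^2+1$ consecutive values of $d$.

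## 1. Introduction

The order of Newton's method can be raised without computing new values of the function, by sampling its derivative at additional points.

In one variable, Weerakoon and Fernando [1] reached order three with the trapezoidal rule, while the earlier method of Jarratt [2] has order four with the same number of evaluations. Brent [3] obtained order $2m$ from one function value and $m$ derivative values, and the optimality of this order was studied by Meersman [4]. For systems, Frontini and Sormani [5] proved order three for a general family based on quadrature formulas, and Jarratt's method keeps order four [6].

Further gains are possible at special zeros. Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$ have Jacobian matrix $J_F$. We say that a zero $\alpha$ of $F$ is *$d$-flat* if $J_F(\alpha)$ is nonsingular and $F^{(k)}(\alpha)=0$ for $2\le k\le d$. Newton's method has order $d+1$ at such a zero (see [7,8]). The work closest to ours is that of Cordero and Torregrosa [8], who considered the iteration

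$$x^+=x-\Big[\sum_h\omega_hJ_F\big(x-\tau_hJ_F(x)^{-1}F(x)\big)\Big]^{-1}F(x),\tag{1}$$

where $\omega_h$ and $\tau_h$ are the weights and knots of a quadrature rule on $[0,1]$, with $\sum_h\omega_h=1$. Their main theorem gives order $2d+1$ at a $d$-flat zero if the rule is exact up to degree $2d-1$, and order $2d$ if it is exact up to degree $2d-2$.

In this paper we keep this hypothesis on the zero and the same kind of information, namely one value of $F$ and $m$ Jacobians per iteration. For sufficiently smooth $F$ we prove the following.

- If $d$ is known, order $d+2m-1$ is attainable. In particular, order $2d+1$ needs only $\lceil d/2\rceil+1$ Jacobians, instead of the $d+1$ required in [8].
- A single method, which is not given $d$, has order at least $d+m$ for all $d$, up to a logarithmic factor. No condition of exactness is imposed on its knots. They can be chosen so that it also has order $d_0+2m-1$, up to such a factor, at one prescribed value $d_0$.
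- For $n\ge2$ and uniform error constants, no deterministic method without memory exceeds $d+2m-1$ for any $d$, or exceeds $d+m$ for $m^2+1$ consecutive values of $d$.

For $d=1$ the first order reduces to Brent's value $2m$. Our subject is the case $d\ge2$ and the loss caused by not knowing $d$.

From [3] we take the idea of updating the approximate zero before placing each new knot. Quadrature along polynomial paths is familiar in the integration of conservative differential equations [9], and our rule for handling an unknown $d$ is a deterministic version of Lepskii's method [10]. The upper bounds follow the classical principle of exhibiting two problems with the same data [11]. That principle also underlies the recent proofs of the Kung–Traub conjecture by Colbrook [12] and of its analogue for systems by Castro Marín [13], which concern general simple zeros.

The best knots are supplied by the following classical result.

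**Theorem 1** (See [14, Chapter II]). *Let $u_0,\dots,u_{2k}$ be continuous functions on $[0,1]$ such that no nontrivial linear combination of them has more than $2k$ zeros in $[0,1]$. Then there is a quadrature formula, whose knots are $1$ and $k$ points of $(0,1)$, that gives $\int_0^1u_i(t)\,dt$ exactly for every $i$.*

In Section 2 we describe the methods, prove their convergence and compare them with (1). Section 3 contains the upper bounds on the order.

## 2. Description and convergence analysis of the methods

If $\gamma$ is a smooth curve with $\gamma(0)=\alpha$ and $\gamma(1)=x$, then

$$F(x)=\int_0^1J_F(\gamma(t))\gamma'(t)\,dt.\tag{2}$$

The family (1) approximates this integral along a segment, although its Jacobians are evaluated at points off that segment. We use instead a curve through all the evaluation points. Both the curve and the rule omit the powers of $t$ that flatness removes.

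For $d,r\ge1$ let

$$\mathcal M_{d,r}=\operatorname{span}\{1,t^d,t^{d+1},\dots,t^{d+r-2}\},\qquad \mathcal C_{d,r}=\{g:g'\in\mathcal M_{d,r}\}=\mathbb R\oplus t\,\mathcal M_{d,r}.$$

The space $\mathcal M_{d,r}$ has dimension $r$, and $\mathcal M_{d,1}$ consists of the constants. By Descartes' rule of signs, a nonzero element of $\mathcal M_{d,r}$ has at most $r-1$ positive zeros, counted with multiplicity.

Fix distinct knots $s_1=1,s_2,\dots,s_m$ in $(0,1]$ and put $s_0=0$. For $1\le j\le m$, interpolation by $\mathcal M_{d,j}$ at $s_1,\dots,s_j$ is uniquely solvable. Hence there is a unique rule

$$Q_{d,j}\varphi=\sum_{i=1}^jA_i\varphi(s_i)$$

that equals $\int_0^1\varphi$ on $\mathcal M_{d,j}$. There are also unique $\ell_0,\dots,\ell_j\in\mathcal C_{d,j}$ with $\ell_h(s_i)=\delta_{hi}$ for $0\le h,i\le j$. We omit the dependence of $A_i$ and $\ell_h$ on $d$ and $j$, and we define

$$p_j(d)=d+\max\{r:\ Q_{d,j}\text{ is exact on }\mathcal M_{d,r}\}.$$

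**Lemma 1.** *The following statements hold.*

(i) $d+j\le p_j(d)\le d+2j-1$.

(ii) $p_j(d)\le p_j(d+1)$.

(iii) *For each $d_0\ge1$, the knots can be chosen so that $p_m(d_0)=d_0+2m-1$.*

**Proof.** (i) The lower bound holds by construction. By counting dimensions, some nonzero $\varphi\in\mathcal M_{d,2j}$ vanishes at $1$ and has double zeros at $s_2,\dots,s_j$. These exhaust its positive zeros, with multiplicity, so $\varphi$ does not change sign in $(0,1)$. Therefore $\int_0^1\varphi\ne0=Q_{d,j}\varphi$.

(ii) Let $p=p_j(d)$. If $p\le d+j+1$, the claim follows from (i). Otherwise $Q_{d,j}$ is exact on $\mathcal M_{d,p-d}\supset\mathcal M_{d+1,p-d-1}\supset\mathcal M_{d+1,j}$. By uniqueness $Q_{d,j}=Q_{d+1,j}$, and so $p_j(d+1)\ge p$.

(iii) A nonzero element of $\mathcal M_{d_0,2m-1}$ has at most $2m-2$ positive zeros. If it vanishes at $0$, it has no constant term, and then it has at most $2m-3$. So Theorem 1 applies with $k=m-1$. By uniqueness, the resulting formula is the rule $Q_{d_0,m}$ of its knots. $\square$

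Let $x$ be the current iterate, and suppose that $J_F$ has been evaluated at $\eta_1=x,\eta_2,\dots,\eta_j$. For a trial zero $z$, the curve

$$\gamma(t)=x+\ell_0(t)(z-x)+\sum_{h=2}^j\ell_h(t)(\eta_h-x)\tag{3}$$

satisfies $\gamma(0)=z$ and $\gamma(s_i)=\eta_i$. We determine $z$ from the discrete form of (2),

$$F(x)=\sum_{i=1}^jA_iJ_F(\eta_i)\gamma'(s_i).\tag{4}$$

This system is linear in $z$. With $B_h=\sum_{i=1}^jA_i\ell_h'(s_i)J_F(\eta_i)$, its solution is

$$z_{d,j}=x+B_0^{-1}\Big[F(x)-\sum_{h=2}^jB_h(\eta_h-x)\Big].\tag{5}$$

We write $\gamma_{d,j}$ for the curve (3) with $z=z_{d,j}$. Both are left undefined if $B_0$ is singular. For $j=1$, formula (5) is Newton's step.

When $d$ is known, the *curvilinear method* CM is

$$\eta_{j+1}=\gamma_{d,j}(s_{j+1})\quad(1\le j<m),\qquad x^+=z_{d,m}.\tag{6}$$

When $d$ is unknown, we compare the results obtained with several trial values $k$. If $F(x)=0$ we stop. Otherwise we put

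$$\rho=\|F(x)\|,\qquad L=\ln(3+1/\rho),\qquad N=\lceil L\rceil,\qquad\rho_j=\rho L^{(j-1)/m}.$$

Given candidates $y_1,\dots,y_N$ and tolerances $\delta_1,\dots,\delta_N$, let $\kappa$ be the first index $k$ such that $k=N$, or $y_{k+1}$ is undefined, or $\|y_{k+1}-y_k\|>\delta_k$. We write $\operatorname{Sel}_k(y_k;\delta_k)=y_\kappa$. The *adaptive method* AM is

$$\eta_{j+1}=\operatorname{Sel}_k\big(\gamma_{k,j}(s_{j+1});\,\rho_{j+1}^{\,k+j}\big)\quad(1\le j<m),\qquad x^+=\operatorname{Sel}_k\big(z_{k,m};\,\rho_{m+1}^{\,p_m(k)}\big).\tag{7}$$

All the candidates are computed from the same data. Thus each method evaluates only $F(x)$ and $J_F(\eta_1),\dots,J_F(\eta_m)$.

We use Euclidean norms. Let $\mathcal F_d(K)$ be the set of pairs $(F,\alpha)$ such that:

- $\alpha$ is a $d$-flat zero of $F$, and $\|J_F(\alpha)^{-1}\|\le K$;
- $F$ is of class $C^{d+2m-1}$ on the ball of radius $1/K$ about $\alpha$, and its derivatives of orders $1,\dots,d+2m-1$ have norm at most $K$ there.

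Note that $\mathcal F_d(K)\subset\mathcal F_k(K)$ for $k\le d$. In the next three lemmas $\sigma>0$ is sufficiently small. The threshold for $\sigma$ and the constants in the conclusions depend only on $d$, $m$, $K$, the knots and the constants in the hypotheses.

Let $\Gamma_{d,j}$ be the curve (3) with $z=\alpha$. We say that $\eta_1,\dots,\eta_j$ are *$(d,\sigma)$-aligned* if

$$\Gamma_{d,j}(t)=\alpha+\sum_{k\ge1}a_kt^k\qquad\text{with }a_k=O(\sigma^k).$$

Under this condition, bending the path of integration causes no loss of order.

**Lemma 2.** *Let $(F,\alpha)\in\mathcal F_d(K)$ and let $\eta_1,\dots,\eta_j$ be $(d,\sigma)$-aligned. Then $z_{d,j}$ is defined and, with $p=p_j(d)$,*

$$z_{d,j}-\alpha=O(\sigma^p),\qquad\gamma_{d,j}-\Gamma_{d,j}=O(\sigma^p)\ \text{ on }[0,1].$$

**Proof.** Write $\Gamma=\Gamma_{d,j}$. Let $P$ be the Taylor polynomial of $F$ at $\alpha$ of degree $p-1$, and set

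$$g(t)=P(\Gamma(t))=\sum_{i=1}^{p-1}\frac1{i!}F^{(i)}(\alpha)\,[\Gamma(t)-\alpha]^i .$$

This polynomial has bounded degree. Its coefficient of $t^k$ is $O(\sigma^k)$, being a sum of multilinear expressions in $a_{k_1},\dots,a_{k_i}$ with $k_1+\dots+k_i=k$.

Moreover, $g$ contains none of the powers $t^2,\dots,t^d$. Indeed, the term $i=1$ does not contain them, the terms $2\le i\le d$ vanish, and the others are divisible by $t^{d+1}$. So the part of $g$ of degree less than $p$ has coordinates in $\mathcal C_{d,p-d}$, and $Q_{d,j}$ integrates its derivative exactly. Since $g(0)=0$, we get

$$g(1)-Q_{d,j}\,g'=O(\sigma^p).$$

On $[0,1]$ both $\Gamma-\alpha$ and $\Gamma'$ are $O(\sigma)$. As $p\le d+2m-1$, Taylor's theorem gives $F(\Gamma)-P(\Gamma)=O(\sigma^p)$ and $J_F(\Gamma)-J_P(\Gamma)=O(\sigma^{p-1})$. Hence

$$F(x)-\sum_{i=1}^jA_iJ_F(\eta_i)\Gamma'(s_i)=O(\sigma^p).\tag{8}$$

Next, $\ell_0'\in\mathcal M_{d,j}$, so $Q_{d,j}\ell_0'=\ell_0(1)-\ell_0(0)=-1$. Therefore $B_0=-J_F(\alpha)+O(\sigma)$, and $B_0$ has a bounded inverse. Finally, (3) gives $\gamma_{d,j}-\Gamma=\ell_0\,(z_{d,j}-\alpha)$. Substituting (4) into (8), we obtain $B_0(z_{d,j}-\alpha)=O(\sigma^p)$, and both estimates follow. $\square$

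**Lemma 3.** *Let $\eta_1,\dots,\eta_j$ be $(d,\sigma)$-aligned.*

(i) *For $1\le k\le d$ they are $(k,\sigma)$-aligned, and $\Gamma_{k,j}-\Gamma_{d,j}=O(\sigma^{k+j})$ on $[0,1]$.*

(ii) *If $j<m$ and $\eta_{j+1}=\Gamma_{d,j}(s_{j+1})+O(\sigma^{d+j})$, then $\eta_1,\dots,\eta_{j+1}$ are $(d,\sigma)$-aligned.*

**Proof.** (i) Write $\Gamma_{d,j}=\Gamma^-+\Gamma^+$, where $\Gamma^-$ collects the terms of degree less than $k+j$. Let $\mathcal I$ denote interpolation by $\mathcal C_{k,j}$ at $s_0,\dots,s_j$. Since $k\le d$, the coordinates of $\Gamma^-$ lie in $\mathcal C_{k,j}$, and so

$$\Gamma_{k,j}=\mathcal I\,\Gamma_{d,j}=\Gamma^-+\mathcal I\,\Gamma^+.$$

The coefficients of $\Gamma^+$ are $O(\sigma^{k+j})$, and hence so are those of $\mathcal I\,\Gamma^+$. The degree of $\mathcal I\,\Gamma^+$ is less than $k+j$, so both claims follow.

(ii) Let $\ell\in\mathcal C_{d,j+1}$ vanish at $s_0,\dots,s_j$ and equal $1$ at $s_{j+1}$. Then

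$$\Gamma_{d,j+1}=\Gamma_{d,j}+\ell\,\big(\eta_{j+1}-\Gamma_{d,j}(s_{j+1})\big).$$

The added term has degree at most $d+j$ and coefficients $O(\sigma^{d+j})$. $\square$

The next result makes no assumption on the candidates with $k>d$, which are computed under a hypothesis that may be false.

**Lemma 4.** *Let $N\ge d$, and let $q_1\le q_2\le\cdots$ be fixed integers with $q_k\ge k$. Suppose that, for $k\le d$, the candidate $y_k$ is defined and $y_k=y+O(\sigma^{q_k})$. If $\lambda$ exceeds a suitable constant and $\lambda\sigma\le1/2$, then*

$$\operatorname{Sel}_k\big(y_k;(\lambda\sigma)^{q_k}\big)=y+O\big((\lambda\sigma)^{q_d}\big),$$

*with a constant independent of $N$ and $\lambda$.*

**Proof.** For $k<d$ we have $\|y_{k+1}-y_k\|\le C\sigma^{q_k}\le(\lambda\sigma)^{q_k}$, provided that $\lambda\ge\max\{C,1\}$. So the selected index satisfies $\kappa\ge d$. By the definition of $\kappa$,

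$$\|y_\kappa-y_d\|\le\sum_{k\ge d}(\lambda\sigma)^{\max\{q_d,k\}}\le(q_d+2)(\lambda\sigma)^{q_d}.$$

It remains to add the error of $y_d$. $\square$

We can now state the main result.

**Theorem 2.** *Let $d,m\ge1$, let $s_1=1,s_2,\dots,s_m$ be distinct knots in $(0,1]$, and put $p=p_m(d)$. For every $K$ there are $C,r>0$, depending only on $d$, $m$, $K$ and the knots, with the following property. If $(F,\alpha)\in\mathcal F_d(K)$ and $0<\varepsilon=\|x-\alpha\|\le r$, then the steps (6) and (7) are defined, and*

- *CM satisfies $\|x^+-\alpha\|\le C\varepsilon^{p}$;*
- *AM, which depends on neither $d$ nor $K$, satisfies $\|x^+-\alpha\|\le C\big(\varepsilon\ln(1/\varepsilon)\big)^{p}$.*

*Both iterations converge to $\alpha$ from such an $x$. For all knots $p\ge d+m$, and for the knots of Lemma 1(iii) with $d_0=d$ we have $p=d+2m-1$.*

**Proof.** Since $\Gamma_{d,1}(t)=\alpha+t(x-\alpha)$, the point $\eta_1$ is $(d,\varepsilon)$-aligned.

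Consider CM, and suppose that $\eta_1,\dots,\eta_j$ are $(d,\varepsilon)$-aligned, with $j<m$. Lemmas 1(i) and 2 give $\eta_{j+1}=\Gamma_{d,j}(s_{j+1})+O(\varepsilon^{d+j})$. By Lemma 3(ii), the alignment extends to $\eta_{j+1}$. Thus all $m$ points are aligned, and Lemma 2 gives $z_{d,m}-\alpha=O(\varepsilon^p)$.

Consider now AM. For small $\varepsilon$, the quotient $\rho/\varepsilon$ lies between two positive constants that depend only on $K$. Put $\lambda=L^{1/m}$, so that $\rho_{j+1}=\lambda\rho_j$. As $\varepsilon\to0$, we have $\lambda\to\infty$, $N\to\infty$ and $\rho_{m+1}\to0$, uniformly on $\mathcal F_d(K)$. So the size conditions of Lemmas 2–4 hold when $r$ is small.

We prove by induction that $\eta_1,\dots,\eta_j$ are $(d,\rho_j)$-aligned. This holds for $j=1$. Assume it for some $j<m$, and let $k\le d$. By Lemma 3(i), and by Lemma 2 with $k$ in place of $d$, the $k$th candidate is defined and

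$$\gamma_{k,j}(s_{j+1})=\Gamma_{k,j}(s_{j+1})+O(\rho_j^{\,k+j})=\Gamma_{d,j}(s_{j+1})+O(\rho_j^{\,k+j}).$$

Lemma 4, with $q_k=k+j$, yields

$$\eta_{j+1}=\Gamma_{d,j}(s_{j+1})+O(\rho_{j+1}^{\,d+j}).$$

Since $\rho_j\le\rho_{j+1}$, the first $j$ points are also $(d,\rho_{j+1})$-aligned. Lemma 3(ii) completes the induction.

For $j=m$, Lemmas 3(i) and 2 give $z_{k,m}=\alpha+O(\rho_m^{\,p_m(k)})$ for all $k\le d$. By Lemma 1, we may apply Lemma 4 with $q_k=p_m(k)$. We obtain

$$x^+-\alpha=O(\rho_{m+1}^{\,p})=O\big((\rho L)^p\big),$$

which is the stated bound.

After reducing $r$, both bounds imply $\|x^+-\alpha\|\le\varepsilon/2$, and convergence follows. The assertions on $p$ are those of Lemma 1. $\square$

Let us compare these orders with those of [8]. Suppose that (1) evaluates the Jacobian at $m$ different points, including $x$. Its rule fails on the polynomial $\tau\prod(\tau-\tau_h)^2$ of degree $2m-1$, where the product runs over the distinct nonzero knots. So the theorem of [8] needs $m\ge d+1$ for order $2d+1$, and $m\ge d$ for order $2d$. In both cases that order is at most $d+m$, which Theorem 2 gives for arbitrary knots. With the best knots, the two orders become at least $3d+1$ and $3d-1$.

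**Table 1.** Orders with one value of $F$ and $m$ Jacobians. Each entry lists the best order guaranteed in [8] (including Newton's method), then $d+m$, then $d+2m-1$.

| $d$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| 2 | 4, 4, 5 | 5, 5, 7 | 5, 6, 9 | 5, 7, 11 |
| 3 | 4, 5, 6 | 6, 6, 8 | 7, 7, 10 | 7, 8, 12 |
| 4 | 5, 6, 7 | 6, 7, 9 | 8, 8, 11 | 9, 9, 13 |
| 5 | 6, 7, 8 | 6, 8, 10 | 8, 9, 12 | 10, 10, 14 |

This unbounded growth with $m$ cannot be obtained by changing the rule in (1). Take $f(x)=x+ax^{d+1}+bx^{d+2}$, completed by the equations $x_2=\dots=x_n=0$ if $n>1$, and put $\mu_k=\sum_h\omega_h(1-\tau_h)^k$. If $\Lambda$ is the bracket in (1), then $\Lambda\to1$ as $x\to0$, and $\Lambda x^+/x$ is a power series in $ax^d$ and $bx^{d+1}$. Its coefficients corresponding to $a$, $b$, $a^2$ and $ab$ are

$$(d+1)\mu_d-1,\qquad(d+2)\mu_{d+1}-1,\qquad d^2(d+1)(\mu_{d-1}-\mu_d),$$

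$$d(d+1)\big[(d+1)(\mu_{d-1}-\mu_d)+(d+2)(\mu_d-\mu_{d+1})\big].$$

They cannot all vanish. Hence, for suitable $a$ and $b$, the order of (1) is at most $2d+2$, whatever the number of knots.

For $m=2$, method CM has a short closed form. Write $s=s_2$, $J=J_F(x)$, $u=J^{-1}F(x)$ and $\Delta=J_F(x-(1-s)u)-J$. Here $\ell_2=(t-t^{d+1})/(s-s^{d+1})$ and $\ell_0=1-t-(1-s)\ell_2$, so (5) becomes

$$x^+=x-\big[J+(A_2+\beta)\Delta\big]^{-1}(J+\beta\Delta)\,u,\tag{9}$$

where

$$A_2=\frac{d}{(d+1)(1-s^d)},\qquad\beta=\frac{d(1-A_2)(1-s)}{s(1-s^d)}.$$

Its order is $d+3$ when $s\in(0,1)$ solves $d(d+2)(1-s^{d+1})=(d+1)^2(1-s^d)$. For $d=1$ we find $s=1/3$, and (9) is Jarratt's method. For $d=2$ we find $s=(1+\sqrt{33})/16$, and (9) has order five. It uses as many evaluations and linear systems as the fourth-order method M1 of [8].

The efficiency index of CM is $p^{1/(mn^2+n)}$. At $2$-flat zeros it improves the values $4^{1/(2n^2+n)}$ and $5^{1/(3n^2+n)}$ of [8] to $5^{1/(2n^2+n)}$ and $7^{1/(3n^2+n)}$. This comparison counts evaluations only: CM solves $m$ linear systems per iteration, and AM solves at most $mN$.

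## 3. Optimality of the orders

In this section, a *method* $\Phi$ is any deterministic procedure that receives $x$, evaluates $F$ at most once and $J_F$ at most $m$ times, and returns a point $\Phi(F,x)$. The evaluations may be made in any order, at points that depend on $x$ and on the previous answers. No regularity of these choices is assumed.

The *uniform order* $P_\Phi(d)$ is the supremum of the exponents $p$ with the following property. For every $K$ there are $C,r>0$ such that

$$\|\Phi(F,x)-\alpha\|\le C\|x-\alpha\|^p$$

whenever $0<\|x-\alpha\|\le r$, $(F,\alpha)\in\mathcal F_d(K)$, and $F$ is a polynomial map of degree at most $d+2m-1$. Since only these polynomials are tested, our bounds are not caused by a lack of smoothness. By Theorem 2, CM and AM have uniform order at least $p_m(d)$.

For a polynomial $\varphi$, let $\|\varphi\|$ be the largest modulus of its coefficients. Given real numbers $T_1=1,T_2,\dots,T_m$, not necessarily distinct or positive, we look for $\varphi$ such that

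$$\|\varphi\|=1,\qquad\varphi(T_1)=\dots=\varphi(T_m)=0,\qquad\Big|\int_0^1\varphi\Big|\ge c,\tag{10}$$

with $c>0$ independent of the $T_i$.

**Lemma 5.** *For each $d,m\ge1$ there is $c>0$ such that, for all $T_2,\dots,T_m$, some $\varphi\in\mathcal M_{d,2m}$ satisfies (10).*

**Proof.** Let $\mathcal W$ be the compact set of polynomials $W$ of degree at most $m$ with $W(1)=0$ and $\|W\|=1$. Near each $W_0\in\mathcal W$ we construct a continuous map $W\mapsto\varphi_W\in\mathcal M_{d,2m}$ such that $W$ divides $\varphi_W$ and $\int_0^1\varphi_{W_0}\ne0$. A finite covering of $\mathcal W$ then bounds $|\int_0^1\varphi_W|/\|\varphi_W\|$ from below. The lemma follows on taking $W$ proportional to $\prod_i(t-T_i)$.

If $\int_0^1t^dW_0R\ne0$ for some polynomial $R$ of degree at most $m-2$, we take $\varphi_W=t^dWR$.

Otherwise, write $W=(1-t)U$ and $W_0=(1-t)U_0$. Then $U_0$ is an orthogonal polynomial of degree $m-1$ for the weight $t^d(1-t)$, so all its zeros lie in $(0,1)$. In particular, $U(0)\ne0$ for $W$ near $W_0$. Put $Z=(1-t)U^2$, and let $S$ be the Taylor polynomial of $1/Z$ at $0$ of degree $d-1$. Then $\varphi_W=ZS=1+O(t^d)$ has degree at most $d+2m-2$, so it belongs to $\mathcal M_{d,2m}$.

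For $W=W_0$, all the zeros of $Z$ are positive and $Z(0)>0$, so the Taylor coefficients of $1/Z$ are positive. Thus $S>0$ and $Z\ge0$ on $[0,1]$, and $\int_0^1\varphi_{W_0}>0$. $\square$

A much lower degree suffices if $d$ may be chosen after the points $T_i$.

**Lemma 6.** *For each $d_1,m\ge1$ there is $c>0$ such that, for all $T_2,\dots,T_m$, there are $d\in\{d_1,\dots,d_1+m^2\}$ and $\varphi\in\mathcal M_{d,m+1}$ satisfying (10).*

**Proof.** For fixed $c$, the set of tuples that admit such $d$ and $\varphi$ is closed. It is therefore enough to treat tuples with all $T_i\ne0$.

Suppose that no $c$ works for these tuples. For each integer $\nu\ge1$ choose one for which $c=1/\nu$ fails, and let $W_\nu$ be the corresponding polynomial $\prod_i(t-T_i)$, scaled to norm one. Let $S_{d,\nu}$ be the Taylor polynomial of $1/W_\nu$ at $0$ of degree $d-1$, and put

$$\varphi_{d,\nu}=W_\nu S_{d,\nu}/\|W_\nu S_{d,\nu}\|\in\mathcal M_{d,m+1}.$$

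Along a subsequence, $W_\nu\to W$ and $\varphi_{d,\nu}\to\varphi_d$ for every $d$ in the range. These limits have norm one and vanish at $1$, and $\int_0^1\varphi_d=0$.

The difference $S_{d+1,\nu}-S_{d,\nu}$ is a scalar multiple of $t^d$. So $\varphi_{d,\nu}$, $\varphi_{d+1,\nu}$ and $t^dW_\nu$ are linearly dependent, and so are their limits. Consequently, if $\varphi_d$ and $\varphi_{d+1}$ are not proportional, then $t^dW$ lies in their span. Writing $W=\sum_{k=0}^mw_kt^k$, we then have

$$\int_0^1t^dW=\sum_{k=0}^m\frac{w_k}{d+k+1}=0.$$

This sum is a nonzero rational function of $d$. Its numerator has degree at most $m-1$, because $\sum_kw_k=0$. Hence proportionality fails for at most $m-1$ values of $d$.

The $m^2+1$ indices therefore split into at most $m$ blocks of consecutive indices, within each of which the $\varphi_d$ are proportional. Some block contains $m+1$ indices $d,\dots,d+m$. Then $\varphi_d$ belongs to $\mathcal M_{d,m+1}\cap\mathcal M_{d+m,m+1}$, which consists of the constants. This contradicts $\varphi_d(1)=0$ and $\|\varphi_d\|=1$. $\square$

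**Theorem 3.** *Let $n\ge2$ and $m\ge1$, and let $\Phi$ be a method in the sense of this section. Its uniform orders satisfy:*

- *$P_\Phi(d)\le d+2m-1$ for every $d\ge1$;*
- *$P_\Phi(d)\le d+m$ for at least one $d$ among any $m^2+1$ consecutive positive integers.*

**Proof.** By adding unused evaluations, we may assume that $\Phi$ always makes all of them. Start it at $x=0$ and fix $0<\varepsilon<1$. Denote by $y_0$ the point where it evaluates $F$, and by $y_1,\dots,y_m$ the successive points where it evaluates $J_F$.

We first prescribe the answers until $y_0$ and $y_1$ are both known. If the first request is for a Jacobian, we answer $I$ to every request until $y_0$ is named. If the first request is for $F(y_0)$, we answer with a vector $b$ of norm $\varepsilon+\|y_0\|$, and the next request names $y_1$.

Since $n\ge2$, there is a unit vector $v$ orthogonal to $y_1-y_0$ with $\langle v,y_0\rangle\le0$. Put

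$$\alpha_0=\varepsilon v,\qquad F_0(y)=E(y-\alpha_0).$$

In the first case we take $E=I$. In the second case $\|b\|/\sqrt2\le\|y_0-\alpha_0\|\le\|b\|$, and we take for $E$ an orthogonal matrix times a scalar in $[1,\sqrt2]$, chosen so that $E(y_0-\alpha_0)=b$. In both cases $F_0$ agrees with the answers already given. We complete the run of $\Phi$ on $F_0$, which determines all the $y_i$.

Let $t_0=\langle v,y_0-\alpha_0\rangle$, so that $|t_0|\ge\varepsilon$, and define

$$T(y)=\langle v,y-\alpha_0\rangle/t_0,\qquad T_i=T(y_i).$$

Then $T_0=T_1=1$. Nothing chosen so far depends on $d$.

For the first assertion, take $\varphi$ from Lemma 5 and put $p=d+2m-1$. For the second, take $d$ and $\varphi$ from Lemma 6 and put $p=d+m$. In both cases $G(t)=\int_t^1\varphi$ has degree at most $p$, bounded coefficients, and none of the powers $t^2,\dots,t^d$. Choose a unit vector $w$ orthogonal to $v$, and set

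$$F_1(y)=E\big(y-\alpha_0-\varepsilon^pG(T(y))\,w\big).$$

Since $G(1)=0$ and $G'(T_i)=0$, we have $F_1(y_0)=F_0(y_0)$ and $J_{F_1}(y_i)=E$ for $1\le i\le m$. The two runs of $\Phi$ therefore coincide, and $\Phi(F_1,0)=\Phi(F_0,0)$.

A zero of $F_1$ must satisfy $T(y)=0$. Hence $F_1$ has the unique zero

$$\alpha_1=\alpha_0+\varepsilon^pG(0)\,w,\qquad\|\alpha_1-\alpha_0\|\ge c\,\varepsilon^p.$$

Since $T(y)=\langle v,y-\alpha_1\rangle/t_0$, the expansion of $F_1$ about $\alpha_1$ has no terms of degrees $2,\dots,d$. Its coefficients are bounded independently of $\varepsilon$, because $\varepsilon^p|t_0|^{-k}\le1$ for $k\le p$. Moreover, $J_{F_1}(\alpha_1)=E(I-\theta wv^T)$ with $|\theta|\le1$, and the inverse of this matrix is $(I+\theta wv^T)E^{-1}$. Thus $(F_0,\alpha_0)$ and $(F_1,\alpha_1)$ belong to $\mathcal F_d(K)$ for some $K$ independent of $\varepsilon$.

In both problems the initial error is positive and $O(\varepsilon)$, while in at least one of them the final error is at least $c\varepsilon^p/2$. Letting $\varepsilon\to0$ proves the first assertion. In the second, $d$ depends on $\varepsilon$ but ranges over a finite set. Some value of $d$ occurs along a sequence $\varepsilon\to0$, and for it $P_\Phi(d)\le d+m$. $\square$

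## 4. Conclusions

For systems of at least two equations, the best uniform order of a deterministic method without memory, with one value of $F$ and $m$ Jacobians, is exactly $d+2m-1$ at $d$-flat zeros. It is attained by the explicit method (6), whereas the family (1) cannot guarantee an order above $2d+2$.

If $d$ is unknown, method (7) has uniform order at least $d+m$ for every $d$, and it can be made optimal at any one prescribed value. No method of this class has uniform order above $d+m$ for all large $d$. In this sense, not knowing $d$ costs exactly $m-1$ units of order.

The upper bounds concern uniform error constants, and we do not claim them when the constant may depend arbitrarily on $F$. The results are local and theoretical. The behavior of the methods in finite precision has not been examined here.
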